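# Randomness-Efficient Differential Privacy at Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy protects individuals by randomizing the output of an algorithm. For $d$ counting queries, the Gaussian mechanism has optimal error but consumes $\Omega(d)$ random bits, and earlier mechanisms with logarithmically many bits have polynomially larger error. In this work, we determine how many random bits Gaussian accuracy requires. Under $\rho$-concentrated differential privacy on at most $n$ records, the answer is $\Theta(\min\{d,\log n\})$, once $n$ exceeds a fixed polynomial in $d/\rho$. Our mechanism inspects the individual records, and this is necessary: a mechanism that sees only the true counts needs $\Omega(d)$ bits. Under $(\varepsilon,\delta)$-differential privacy, $O(\log d+\log\min\{n,1/\delta\})$ bits suffice, and $\Omega(\log(1/\delta))$ are needed on large datasets. The upper bounds come from two transformations, **S**parse **R**eweighting (**SR**) and **D**eletion-aware **SR** (**DSR**). They apply to arbitrary private algorithms on finite domains, including learning algorithms. They are not computationally efficient.

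## 1 Introduction and Related Works

Differential privacy (DP) requires that the output distribution of an algorithm change little when one record is added to or removed from its input (Dwork et al., 2006). Every useful private algorithm is therefore randomized, and the usual ones draw fresh noise for each number they release. This has a practical cost. Garfinkel & Leclerc (2020) estimated that the 2020 U.S. Census would need about 90 terabytes of random bits.

Canonne, Su & Vadhan (2025) began the study of how much randomness privacy needs. Their test case was the release of $d$ counting queries. They showed that $\log_2 d+O(1)$ bits suffice in expectation, at the price of a polynomial increase in error. This left open whether the price must be paid.

The benchmark is the Gaussian mechanism. Its error per query is $O(\sqrt{d/\rho})$ under $\rho$-zero-concentrated DP (zCDP), and $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ under $(\varepsilon,\delta)$-DP. These rates are optimal in the usual parameter ranges (Bun & Steinke, 2016; Steinke & Ullman, 2016), and we call them *Gaussian accuracy*. To our knowledge, all earlier mechanisms with Gaussian accuracy use $d^{1-o(1)}$ bits.

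In this work, we reach Gaussian accuracy with logarithmically many bits. We first develop **SR**, which fixes a sparse set of candidate outputs in advance and samples one of them using data-dependent weights. SR gives $(\varepsilon,\delta)$-DP, but its cost grows with $\log(1/\delta)$. It does not give zCDP, which constrains all values of $\delta$ at once.

To remove this dependence, we use an asymmetry between insertions and deletions. There are $2^d$ records that could be inserted into a dataset, but at most $n$ that could be deleted. **DSR** keeps a candidate's weight only where that weight is stable under deletions, and extends it smoothly to all other datasets.

Our results are the following:

- Any $(\varepsilon,\delta)$-DP mechanism on $N$ possible inputs can be replaced by one that uses $O(\log\log N+\log(1/\delta))$ bits (Theorem 1).
- For counting queries, $O(\log(nd))$ bits suffice for Gaussian accuracy under zCDP. Any $\rho$-zCDP mechanism on records from a set $\mathcal X$ can be replaced by one that uses $O(\rho^{-1}\log^2n+\log\log|\mathcal X|)$ bits (Theorem 2 and Corollary 2).
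- The zCDP bound for counting queries is tight, and mechanisms that see only the counts need $\Omega(d)$ bits (Theorem 3).

### 1.1 Prior Works on Low-Randomness Privacy

- **Mechanisms based on rounding.** Canonne et al. (2025) round noisy counts using secluded partitions. They also show that $\log_2d-O(1)$ bits are necessary when $\varepsilon,\delta\le1/\mathrm{poly}(d)$. Ghentiyala (2025) gives an efficient mechanism that shifts all counts by one random offset. Ghentiyala, Kamath, Kumar & Manurangsi (2026) improve the trade-off for linear queries with new rounding schemes. As far as we know, their guarantees concern the error scale $d/\varepsilon$ of pure DP. Kalinin & Pagh (2026) reduce the private randomness of the Gaussian mechanism by dithering.
- **General tasks.** Hopkins & Moran (2025) relate the randomness needed for a statistical task to its global stability, allowing the sample size to grow. Our transformations keep the dataset unchanged.
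- **Compression of private messages.** Feldman & Talwar (2021) and Liu, Chen, Özgür & Li (2024) shorten the messages of local randomizers. The latter sample from a shared Poisson process with polynomially decaying weights, building on Li & El Gamal (2018). SR is a variant of that construction, with the process fixed once and for all as in Newman (1991). The main new arguments here are DSR and the lower bounds.

## 2 Notation

A dataset is a multiset of at most $n$ records from a finite set $\mathcal X$. Let $\operatorname{dist}(D,E)$ be the number of insertions and deletions needed to turn $D$ into $E$. Datasets at distance one are *neighbors*.

A mechanism $P$ assigns to each $D$ a distribution $P_D$ on an output space $\mathcal Z$. There are finitely many datasets, so the $P_D$ have densities $p_D$ with respect to one $\sigma$-finite measure $\nu$. The mechanism is *$(\varepsilon,\delta)$-DP* if $P_D(S)\le e^\varepsilon P_{D'}(S)+\delta$ for all neighbors $D,D'$ and events $S$. It is *$\rho$-zCDP* if, for all neighbors, the privacy loss $\ell=\ln(p_D/p_{D'})$ satisfies

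$$\mathbb E_{P_D}\,e^{\theta\ell}\le e^{\rho\theta(\theta+1)}\qquad\forall\theta>0.\tag{1}$$

We assume $\varepsilon,\rho\in(0,1]$ throughout. A *test* is a measurable function $f:\mathcal Z\to[0,1]$, such as the indicator that an output is inaccurate for a given dataset.

For *counting queries*, $\mathcal X=\{0,1\}^d$ and $x(D)$ is the sum of the records. A mechanism has *error* $\alpha$ if, for every $D$, its output $z$ satisfies $\|z-x(D)\|_2\le\alpha\sqrt d$ with probability at least $0.9$. It is *count-based* if $P_D$ depends only on $x(D)$.

The number of *bits* a mechanism uses is its expected number of fair coin flips, maximized over datasets. We do not restrict computation. By Knuth & Yao (1976), the optimal expected number of flips for sampling a distribution lies between its base-2 entropy and that entropy plus two. It therefore suffices to bound entropies, which we write as $H(\cdot)$ and measure in nats.

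## 3 Prior Work on Concentrated Privacy

We use three standard facts.

**Fact 1 (Bun & Steinke, 2016).**

1. If $\|x(D)-x(D')\|_2^2\le d$ for all neighbors, then releasing $x(D)+\mathcal N(0,\sigma^2I)$ with $\sigma^2=d/(2\rho)$ is $\rho$-zCDP.
2. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-DP for every $\delta\in(0,1)$.
3. A $\rho$-zCDP mechanism satisfies (1) for datasets at distance $r$, with $\rho r^2$ in place of $\rho$.

Let $P$ be $\rho$-zCDP, let $\operatorname{dist}(D,E)\le r$, and put $\ell=\ln(p_D/p_E)$. Then $\mathbb E_{P_D}e^{-\theta\ell}\le e^{\rho r^2\theta^2}$ for all $\theta\ge0$. For $\theta\le1$ this follows from Jensen's inequality. For $\theta>1$ it follows from item 3 with $D$ and $E$ exchanged. Chernoff's bound on both tails now gives

$$P_D\big(|\ell|>\rho r^2+2r\sqrt{\rho u}\big)\le2e^{-u}\qquad\forall u\ge0.\tag{2}$$

Cauchy–Schwarz and item 3 with $\theta=1$ give, for every event $S$,

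$$P_D(S)^2\le e^{2\rho r^2}P_E(S).\tag{3}$$

## 4 Our Proposed Method

We begin with $(\varepsilon,\delta)$-DP, where the construction is simplest, and treat zCDP in Section 4.1.

A *candidate* is a pair $(z,t)\in\Omega:=\mathcal Z\times(0,\infty)$. Let $\mu$ be the product of $\nu$ and Lebesgue measure, and define

$$G_D(z,t):=\max\{0,\ \ln(t/p_D(z))\}.$$

For every $j>1$,

$$\int_0^\infty e^{-jG_D(z,t)}\,dt=\frac j{j-1}\,p_D(z).\tag{4}$$

Sampling a candidate with density proportional to $e^{-2G_D}$ thus produces $z\sim P_D$. These weights are bounded by one for every dataset, which lets a single sparse set of candidates serve all datasets.

**Lemma 1.** *Let $g_1,\dots,g_M:\Omega\to[0,1]$ be integrable, let $k>0$, and let $b\ge\ln(4M)$. There is a countable multiset $\mathcal C\subset\Omega$ such that, for every $i$,*

$$\frac k2\int g_i\,d\mu-b\ \le\ \sum_{a\in\mathcal C}g_i(a)\ \le\ 2k\int g_i\,d\mu+b.$$

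*Proof.* Draw $\mathcal C$ from the Poisson process with intensity $k\mu$. Its Laplace functional is $\mathbb E\exp(\pm\sum_{\mathcal C}g)=\exp(k\int(e^{\pm g}-1)\,d\mu)$. On $[0,1]$ we have $e^g-1\le2g$ and $e^{-g}-1\le-g/2$. By Markov's inequality, each of the $2M$ bounds fails with probability at most $e^{-b}$. So all of them hold with probability at least $1/2$. ∎

**Theorem 1 (SR).** *Let $P$ be $(\varepsilon,\delta)$-DP on a set of at most $N$ inputs with any symmetric neighbor relation, where $N\ge3$. Fix at most $N$ tests and $\gamma\in(0,1]$. There is a mechanism $Q$ such that:*

1. *$Q$ is $(4\varepsilon,8\delta+\gamma)$-DP, and is $(4\varepsilon,0)$-DP if $\delta=0$;*
2. *$\mathbb E_{Q_D}f\le8\,\mathbb E_{P_D}f+\gamma$ for every input $D$ and test $f$;*
3. *$Q$ uses at most $\log_2(\ln(N)/\gamma)+O(1)$ bits.*

*Proof.* Let $w_D=e^{-2G_D}=\min\{1,(p_D(z)/t)^2\}$. For neighbors, let $v_{D,D'}=\max\{0,\ w_D-e^{2\varepsilon}w_{D'}\}$.

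We first bound the integral of $v_{D,D'}$. Put $\bar p=\min\{p_D,e^\varepsilon p_{D'}\}$ and $\bar w=\min\{1,(\bar p(z)/t)^2\}$. Then $\bar w\le\min\{w_D,\ e^{2\varepsilon}w_{D'}\}$, so by (4) and privacy,

$$\int v_{D,D'}\,d\mu\le\int(w_D-\bar w)\,d\mu=2\int(p_D-\bar p)\,d\nu\le2\delta.$$

If $\delta=0$, we remove a null set from $\mathcal Z$ so that every $v_{D,D'}$ vanishes identically.

Apply Lemma 1, with $b=\ln(16N^2)$ and $k=2b/\gamma$, to all the functions $w_D$, $e^{-3G_D/2}$, $w_Df$ and $v_{D,D'}$. Write $w_D(S)=\sum_{a\in S}w_D(a)$ and $W_D=w_D(\mathcal C)$. Then $k/2\le W_D\le5k$.

The mechanism $Q$ draws $a=(z,t)\in\mathcal C$ with probability $w_D(a)/W_D$ and outputs $z$. We prove the privacy and entropy bounds for $a$ itself. They pass to $z$ by post-processing.

*Tests.* We have $\mathbb E_{Q_D}f\le(4k\,\mathbb E_{P_D}f+b)/(k/2)=8\,\mathbb E_{P_D}f+\gamma$.

*Entropy.* We have $\mathbb E_{Q_D}e^{G_D/2}\le(6k+b)/(k/2)\le14$. By Jensen's inequality, $H(Q_D)=\ln W_D+2\,\mathbb E_{Q_D}G_D\le\ln k+O(1)$.

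*Privacy.* Let $\Delta=4k\delta+b$, or $\Delta=0$ if $\delta=0$. For every $S\subset\mathcal C$ we have $w_D(S)\le e^{2\varepsilon}w_{D'}(S)+\Delta$, and likewise with $D$ and $D'$ exchanged. Let $y=w_D(S)-\Delta$. If $y>0$, then

$$w_{D'}(S)\ge e^{-2\varepsilon}y,\qquad w_{D'}(\mathcal C\setminus S)\le e^{2\varepsilon}(W_D-y).$$

These imply $Q_{D'}(S)\ge e^{-4\varepsilon}y/W_D$, which also holds when $y\le0$. Hence $Q_D(S)\le e^{4\varepsilon}Q_{D'}(S)+\Delta/W_D$, and $\Delta/W_D\le8\delta+\gamma$. ∎

For counting queries, we can remove the dependence on the number of inputs. We cut $\mathbb Z^d$ into cubes using one random offset shared by all coordinates, a technique used by Levine & Feizi (2021) and Ghentiyala (2025).

**Corollary 1.** *For $0<\delta\le1/3$ and every $n$, there is a count-based $(\varepsilon,\delta)$-DP mechanism with error $O(\sqrt{d\ln(1/\delta)}/\varepsilon)$ that uses $O(\log(d/\delta))$ bits.*

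*Proof.* Let $q=\lceil2d/\delta\rceil$. Consider inputs $y\in\{0,\dots,q-1\}^d$, with neighbors at $\ell_\infty$ distance one. By Fact 1, the Gaussian mechanism with a suitable $\sigma=O(\sqrt{d\ln(1/\delta)}/\varepsilon)$ is $(\varepsilon/4,\delta/32)$-DP on this set. Apply Theorem 1 with $\gamma=\delta/8$ and the tests $\mathbf 1\{\|z-y\|_2^2>200\sigma^2d\}$. The result $Q$ is $(\varepsilon,\delta/2)$-DP. On input $y$, it fails the corresponding test with probability at most $8/200+1/24<0.1$.

Given $D$, draw $s$ uniformly from $\{0,\dots,q-1\}$. Write $x(D)+s\mathbf 1=qu+y$, with $u\in\mathbb Z^d$ and $y\in\{0,\dots,q-1\}^d$. Output $qu-s\mathbf 1+z$, where $z\sim Q_y$.

For neighboring datasets, each coordinate of $u$ differs with probability at most $1/q$. So $u$ differs with probability at most $\delta/2$. Otherwise the two vectors $y$ are equal or neighbors. This proves $(\varepsilon,\delta)$-DP. The entropy is at most $\ln q+\max_yH(Q_y)=O(\log(d/\delta))$. ∎

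### 4.1 Deletion-Aware SR (DSR)

In SR, a few candidates can have a very large privacy loss against a particular inserted record. The parameter $\delta$ absorbs these candidates, but zCDP does not allow this. We now change the weights so that the loss of every candidate is controlled. The cost depends on how the original mechanism reacts to deletions.

Let $P$ be $\rho$-zCDP. Its distributions are mutually absolutely continuous, so we take all densities to be positive. Fix $\Lambda\ge1$. Let $X_D(z)$ be the least $u\ge0$ such that, for every $E\subseteq D$,

$$\Big|\ln\frac{p_E(z)}{p_D(z)}\Big|\le r\sqrt\rho\,\big(\sqrt\Lambda+2\sqrt u\big)+2\rho r^2,\qquad r=\operatorname{dist}(D,E).\tag{5}$$

We call $P$ *$\Lambda$-regular* if $P_D(X_D>u)\le e^{-u}$ for all $D$ and $u\ge0$. Regularity is preserved when $\Lambda$ increases.

**Proposition 1.** *The Gaussian mechanism for counting queries is $4\ln(2n)$-regular. Every $\rho$-zCDP mechanism is $\rho^{-1}\ln^2(4n)$-regular.*

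*Proof.* For the Gaussian mechanism, let $\xi=z-x(D)$, and let $y$ be the sum of the $r$ deleted records. Then

$$\ln\frac{p_E(z)}{p_D(z)}=-\frac{\langle\xi,y\rangle}{\sigma^2}-\frac{\|y\|_2^2}{2\sigma^2}.$$

The last term has magnitude at most $\rho r^2$. For each record $v\in D$, the variable $\langle\xi,v\rangle/\sigma^2$ is a centered Gaussian with variance at most $2\rho$. With probability at least $1-e^{-u}$, all these variables have magnitude at most $2\sqrt{\rho(\ln(2n)+u)}$. Summing over the deleted records gives (5).

In general, at most $n^r$ datasets $E\subseteq D$ lie at distance $r\ge1$. Apply (2) to each, with $u+r\ln(4n)$ in place of $u$. The total failure probability is at most $2e^{-u}\sum_{r\ge1}4^{-r}\le e^{-u}$. Since $2r\sqrt{\rho r\ln(4n)}\le\rho r^2+r\ln(4n)$, we obtain (5) with $\sqrt\Lambda=\ln(4n)/\sqrt\rho$. ∎

**Theorem 2 (DSR).** *Let $P$ be $\rho$-zCDP and $\Lambda$-regular. Fix a family of tests, and let $N\ge3$ bound both its size and the number of datasets. There is a mechanism $Q$ such that:*

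1. *$Q$ is $C\rho$-zCDP, for an absolute constant $C$;*
2. *$\mathbb E_{Q_D}f\le32\,\mathbb E_{P_D}f+49e^{-\Lambda/2}$ for every dataset $D$ and test $f$;*
3. *$Q$ uses $O(\Lambda+\log\log N)$ bits.*

To define $Q$, call $z$ *stable for $D$* if $X_D(z)\le\Lambda$. In that case, deleting $r$ records from $D$ changes $\ln p_D(z)$, and hence $G_D(z,t)$, by at most

$$c(r):=3r\sqrt{\rho\Lambda}+2\rho r^2.$$

For a candidate $a=(z,t)$, we replace $G_D$ by

$$F_D(a):=\min\big\{G_E(a)+c(\operatorname{dist}(D,E))\ :\ z\text{ is stable for }E\big\}.$$

This is finite, because every $z$ is stable for the empty dataset. The formula is a version of McShane's Lipschitz extension. Such extensions were brought to privacy by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Stability under deletions is also used by Ghazi et al. (2023).

*Proof.* **Step 1: pointwise properties.** Fix $a=(z,t)$. Let $E$ attain the minimum for $D$, and put $r=\operatorname{dist}(D,E)$ and $I=D\cap E$. Note that $c(r)\le F_D$, and that $\operatorname{dist}(D,I)+\operatorname{dist}(E,I)=r$.

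*(a) If $z$ is stable for $D$, then $F_D=G_D$.* The function $c$ is superadditive, so passing through $I$ gives $G_D\le G_E+c(r)=F_D$. The reverse inequality holds because $D$ is itself allowed in the minimum.

*(b) For neighbors, $(F_D-F_{D'})^2\le34\rho(\Lambda+F_D)$.* Using $2\rho r^2\le F_D$ and $\rho\le1\le\Lambda$,

$$F_{D'}-F_D\le c(r+1)-c(r)=3\sqrt{\rho\Lambda}+2\rho+4\rho r\le5\sqrt{\rho\Lambda}+3\sqrt{\rho F_D}.$$

If $F_{D'}<F_D$, exchanging the two datasets shows that the same bound holds for $F_D-F_{D'}$. Cauchy–Schwarz gives the claim.

*(c) Always, $G_D\le6F_D+X_D/8$.* Stability for $E$ gives $G_I\le G_E+c(r)=F_D$. Now apply (5) to $I\subseteq D$, and use $2r\sqrt{\rho X_D}\le8\rho r^2+X_D/8$:

$$G_D\le F_D+r\sqrt{\rho\Lambda}+10\rho r^2+X_D/8\le F_D+5c(r)+X_D/8.$$

The claim follows from $c(r)\le F_D$.

**Step 2: integrals.** Regularity gives $\mathbb E_{P_D}e^{X_D/2}\le2$. By (c), (4) and Cauchy–Schwarz, every event $S\subset\mathcal Z$ satisfies

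$$\int_{z\in S}e^{-12F_D}\,d\mu\le2\,\mathbb E_{P_D}\big[\mathbf 1_S\,e^{X_D/4}\big]\le3\sqrt{P_D(S)}.\tag{6}$$

Define the weights $w_D=e^{-13F_D}$. An output is unstable for $D$ with $P_D$-probability at most $e^{-\Lambda}$. Using (a) and (4) on stable outputs, and (6) on the rest,

$$\int w_D\,d\mu\ge\frac12,\qquad\int w_Df\,d\mu\le2\,\mathbb E_{P_D}f+3e^{-\Lambda/2}.\tag{7}$$

For neighbors, define

$$h_{D,D'}=w_D\exp\Big(\frac{(F_D-F_{D'})^2}{136\rho}\Big).$$

By (b), $h_{D,D'}\le e^{\Lambda/4}e^{-12F_D}$. Let $S$ be the set of outputs that are unstable for $D$ or for $D'$. By (3),

$$P_D(S)\le e^{-\Lambda}+e^\rho e^{-\Lambda/2}\le4e^{-\Lambda/2}.$$

By (6), the integral of $h_{D,D'}$ over $z\in S$ is therefore at most $6$.

Outside $S$, property (a) gives $|F_D-F_{D'}|\le|\ell|$, where $\ell=\ln(p_D/p_{D'})$. By (2), $P_D(\ell^2/\rho>2+8u)\le2e^{-u}$. Integrating this tail gives $\mathbb E_{P_D}e^{\ell^2/(136\rho)}\le2$. By (4), the integral outside $S$ is at most $4$. In total,

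$$\int h_{D,D'}\,d\mu\le10.\tag{8}$$

**Step 3: the mechanism.** Let $b=\ln(16N^2)$ and $k=8be^{\Lambda/2}$. Apply Lemma 1 to all the functions $w_D$, $e^{-12F_D}$, $w_Df$ and $e^{-\Lambda/2}h_{D,D'}$. Each takes values in $[0,1]$. As before, $Q_D$ draws $a\in\mathcal C$ with probability $w_D(a)/W_D$ and outputs its first component.

By (6) and (7), $k/8\le W_D\le7k$. The second bound in (7) then gives item 2. From (6) and (8),

$$\mathbb E_{Q_D}e^{F_D}\le56,\qquad\mathbb E_{Q_D}\exp\Big(\frac{(F_D-F_{D'})^2}{136\rho}\Big)\le168.\tag{9}$$

The first bound gives $H(Q_D)=\ln W_D+13\,\mathbb E_{Q_D}F_D\le\ln k+O(1)$, which is item 3.

The privacy loss $\ell_Q=\ln(Q_D(a)/Q_{D'}(a))$ equals $13(F_{D'}-F_D)$ plus a constant. We use a standard property of sub-Gaussian variables: if $\mathbb Ee^{V^2/K^2}\le168$, then $\mathbb Ee^{\theta(V-\mathbb EV)}\le e^{O(K^2\theta^2)}$ for all real $\theta$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). By (9), there is thus an absolute constant $C$ with

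$$\mathbb E_{Q_D}\,e^{\theta(\ell_Q-\mathbb E\ell_Q)}\le e^{C\rho\theta^2}\qquad\forall\theta\in\mathbb R.$$

All weights are positive, so $\mathbb E_{Q_D}e^{-\ell_Q}=1$. Taking $\theta=-1$ shows that $\mathbb E\ell_Q\le C\rho$. Hence (1) holds with $C\rho$ in place of $\rho$. ∎

**Corollary 2.**

1. *For counting queries, $O(\min\{d,\log(2nd)\})$ bits suffice for $\rho$-zCDP with error $O(\sqrt{d/\rho})$. The same number suffices for $(\varepsilon,\delta)$-DP with error $O(\sqrt{d\ln(1/\delta)}/\varepsilon)$, for every $0<\delta\le1/3$.*
2. *Suppose that a $\rho$-zCDP mechanism gives an acceptable output for each dataset, except with probability $\beta\in(0,1)$. Then some $O(\rho)$-zCDP mechanism does so except with probability $33\beta$, using*

$$O\big(\rho^{-1}\ln^2(4n)+\ln(1/\beta)+\ln\ln(|\mathcal X|+2)\big)\ \text{ bits.}$$

*Proof.* Take $N=(|\mathcal X|+2)^n$ and one test per dataset.

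For item 1, start from the $(\rho/C)$-zCDP Gaussian mechanism. Use $\Lambda=4\ln(40n)$ and the tests $\mathbf 1\{\|z-x(D)\|_2^2>500\sigma^2d\}$. Theorem 2 gives $O(\log(2nd))$ bits and failure probability at most $32/500+49/1600<0.1$. Alternatively, rounding each coordinate of the Gaussian mechanism to a multiple of $\sigma$ gives entropy $O(d)$. The $(\varepsilon,\delta)$ statement follows from Fact 1 with $\rho=\varepsilon^2/(9\ln(1/\delta))$.

For item 2, use $\Lambda=\max\{\rho^{-1}\ln^2(4n),\ 2\ln(49/\beta)\}$. ∎

Item 2 applies, for example, to noisy gradient descent with clipped gradients, where an output is acceptable if its training loss is small. The number of bits depends on neither the number of model parameters nor the number of steps.

### 4.2 Can Count-Based Mechanisms Do as Well?

The Gaussian mechanism is count-based, and so is any mechanism that only perturbs and rounds the true counts. DSR is not, since stability depends on the individual records. The next theorem shows that this difference is necessary, and that the dependence of DSR on $n$ is optimal.

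**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds for counting queries and every $A\ge1$.*

1. *Let $n\ge2500\,d^5/\rho$. Every $\rho$-zCDP mechanism with error $A\sqrt{d/\rho}$ uses at least $c_1\min\{d,\ln n\}/A^2-1$ bits. If it is count-based, it uses at least $c_1d/A^2-1$ bits.*
2. *Let $e^{-c_1d/A^2}\le\delta\le(\varepsilon/3)^4$ and $n\ge d^2\delta^{-C_1A^2}$. Every $(\varepsilon,\delta)$-DP mechanism with error $A\sqrt{d\ln(1/\delta)}/\varepsilon$ uses at least $\ln(1/\delta)/16-1$ bits. For count-based mechanisms, the condition on $n$ can be relaxed to $n\ge d\ln(1/\delta)/\varepsilon$.*

The proof is in the appendix. A mechanism with low entropy has a likely, accurate output on each dataset. We show that many different such outputs occur near a single dataset. Privacy then forces that dataset to give all of them substantial probability.

## 5 Resulting Bounds

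Table 1 collects the bounds for counting queries. For example, take $\rho$ constant and $n=d^6$. Gaussian accuracy under zCDP then costs $\Theta(\log d)$ bits in general, and $\Theta(d)$ bits for count-based mechanisms.

| Privacy | Mechanisms | Upper bound | Lower bound |
|---|---|---|---|
| $\rho$-zCDP | arbitrary | $O(\min\{d,\log n\})$ | $\Omega(\min\{d,\log n\})$ |
| $\rho$-zCDP | count-based | $O(d)$ | $\Omega(d)$ |
| $(\varepsilon,\delta)$-DP | arbitrary | $O(\log d+\log\min\{n,1/\delta\})$ | $\Omega(\log(1/\delta))$ for $n\ge\mathrm{poly}(d/\delta)$ |
| $(\varepsilon,\delta)$-DP | count-based | $O(\log(d/\delta))$ | $\Omega(\log(1/\delta))$ |

*Table 1. Random bits needed for Gaussian accuracy, in the parameter ranges of Theorem 3. The bounds in the last two rows match when $\delta\le1/d$.*

## 6 Conclusion

We have determined, up to constant factors, the randomness needed to answer counting queries with Gaussian accuracy under zCDP. We have done the same under $(\varepsilon,\delta)$-DP for large datasets and $\delta\le1/d$.

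Three questions remain open. First, our candidate sets come from the probabilistic method, and we give no efficient way to find them or to sample from them. Second, for arbitrary $(\varepsilon,\delta)$-DP mechanisms with $\delta<1/n$, we do not prove that the $\log n$ term is necessary. Third, for general zCDP mechanisms, our upper bound has $\rho^{-1}\log^2n$ where the lower bound has $\log n$.

## Appendix: Proof of Theorem 3

We combine a packing argument in the style of Hardt & Talwar (2010) with an expansion bound. Vander Woude et al. (2023) obtain such a bound for partitions of $\mathbb R^d$ from the Brunn–Minkowski inequality. A mechanism may depend on more than the counts, so we use sumsets instead. Below, $jB$ denotes the $j$-fold sumset of $B$.

**Fact 2 (Plünnecke's inequality; see Petridis, 2012).** *Let $V,B$ be finite nonempty subsets of an abelian group with $|V+B|\le K|V|$. For every $j\ge1$, some nonempty $V'\subseteq V$ satisfies $|V'+jB|\le K^j|V'|$.*

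**Lemma 2.** *For every integer $1\le s\le d$, there is a list of $m\le5de^{d/s}$ records in $\{0,1\}^d$ with the following property. At least $e^{d/200}$ of its $s$-element sublists have sums that are pairwise at Euclidean distance at least $\sqrt{sd}/14$.*

*Proof.* Let $q=\lceil4e^{d/s}\rceil$. Greedy selection gives a code in $[q]^s$ with Hamming distance at least $s/2$ and size at least $q^s/(2^sq^{s/2})\ge e^{d/2}$. Keep $\lceil e^{d/200}\rceil$ codewords. Draw independent uniform records $v_{i,a}$ for $i\in[s]$ and $a\in[q]$. Assign to a codeword $\omega$ the sum $\sum_iv_{i,\omega_i}$.

Consider two codewords. The coordinates of the difference of their sums are independent. Each is distributed as a sum of at least $s$ independent uniform $\pm\frac12$ variables. By the Paley–Zygmund inequality, its square is at least $s/8$ with probability at least $1/12$. By Chernoff's bound, this happens in at least $d/24$ coordinates, except with probability $e^{-d/96}$. The squared distance is then at least $sd/192$. There are at most $e^{d/100}$ pairs, so some choice of records works for all of them. ∎

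**Lemma 3.** *Let $P$ have error $\alpha\ge\sqrt d$, and entropy at most $H$ on every dataset. Let $1\le s\le d$ and $1\le r\le\alpha$ be integers, and put*

$$\kappa=\frac d{6000\,\alpha\sqrt s}.$$

*Assume that $n\ge50rd^2e^{2d/s}$, or that $P$ is count-based and $n\ge3rd$. Then there are a dataset $D$ and at least $e^{\kappa r}/2$ outputs $z$, each with the following property: some datasets $E,E'$ at distance at most $r$ satisfy $P_E(z)\ge e^{-2H}$ and $P_{E'}=P_D$.*

*Proof.* We index inputs by the box $U=\{0,\dots,2rm\}^m$, with a set of steps $B\subset\{0,1\}^m$ and a linear map $\phi:\mathbb Z^m\to\mathbb R^d$.

- In the general case, take the $m$ records of Lemma 2. A point $u$ represents the dataset with $u_i$ copies of the $i$-th record, and $\phi(u)$ is its count vector. Let $B$ consist of zero and the standard basis vectors. These datasets have at most $2rm^2\le n$ records.
- In the count-based case, let $m=d$ and $B=\{0,1\}^d$, and let $\phi$ be the identity. Each $u\in U$ is the count vector of a dataset with $2rd$ records, to which $r$ more can be added.

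In both cases, if $u,u'\in U$ and $u'-u\in rB$, then the two points are represented by datasets at distance at most $r$.

Repeat each sublist from Lemma 2 exactly $\lfloor28\alpha/\sqrt s\rfloor+1$ times. This gives a set $\Gamma\subset tB$, with $t\le29\alpha\sqrt s$ and $|\Gamma|\ge e^{d/200}$, whose images under $\phi$ are pairwise more than $2\alpha\sqrt d$ apart.

By Markov's inequality, outputs of probability less than $e^{-2H}$ have total probability at most $1/2$. So each $u$ has an output of probability at least $e^{-2H}$ within distance $\alpha\sqrt d$ of $\phi(u)$. Color each point of the smaller box $U_0=\{0,\dots,2rm-r\}^m$ by one such output.

Let $V$ be a color class. Then $\phi(V)$ has diameter at most $2\alpha\sqrt d$. Hence, for every $V'\subseteq V$, the translates $V'+g$ with $g\in\Gamma$ are disjoint. Let $j=\lceil t/r\rceil\le30\alpha\sqrt s/r$. Since $0\in B$, we have $\Gamma\subset j(rB)$, and so $|V'+j(rB)|\ge|\Gamma||V'|$. Fact 2, applied to $V$ and $rB$, gives

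$$|V+rB|\ge|\Gamma|^{1/j}|V|\ge e^{\kappa r}|V|.$$

All the sets $V+rB$ lie in $U$, and $|U_0|\ge|U|/2$. Summing over the colors, some point of $U$ lies in at least $e^{\kappa r}/2$ of these sets. Let $D$ represent that point, and take the corresponding colors as the outputs. ∎

*Proof of Theorem 3.* Let $H$ be the largest entropy of any $P_D$. We may assume it is finite, and the mechanism uses at least $H$ bits.

**Item 1.** Here $\kappa=\sqrt{\rho d/s}/(6000A)$. Take $s=\lceil4d/\ln n\rceil\le d$ in the general case, and $s=1$ in the count-based case. We claim that

$$4H\ge\frac{\kappa^2}{16\rho}-1.\tag{10}$$

If $\kappa<4\rho$, the right side is negative. Otherwise let $r=\lfloor\kappa/(4\rho)\rfloor$, so that $\kappa/(8\rho)\le r\le\sqrt{d/\rho}$. We have $50rd^2\le\sqrt n$, and in the general case $e^{2d/s}\le\sqrt n$. So Lemma 3 applies.

By (3), each output given by the lemma has $P_D(z)\ge e^{-4H-2\rho r^2}$. These probabilities sum to at most one, so

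$$4H+\ln2\ge\kappa r-2\rho r^2\ge\frac{\kappa r}2\ge\frac{\kappa^2}{16\rho}.$$

This proves (10). Finally, $\kappa^2/\rho$ is a constant multiple of $d/(sA^2)$. In the general case $d/s\ge\min\{d,(\ln n)/8\}$, and in the count-based case $d/s=d$.

**Item 2.** Let $L=\ln(1/\delta)\ge4$ and $C_0=12000^2$. For $c_1\le1/C_0$, the integer $s=\lfloor d/(C_0A^2L)\rfloor$ lies in $[1,d]$. It satisfies $\kappa\ge2\varepsilon$ and $d/s\le2C_0A^2L$.

Let $r=\lfloor L/(4\varepsilon)\rfloor$, so that $L/(8\varepsilon)\le r\le\alpha$. From $1/\varepsilon\le e^{L/4}$ and $L/4\le e^{L/4}/2$, we get $r\delta\le e^{-L/2}/2$. In particular, $50rd^2e^{2d/s}\le d^2\delta^{-(4C_0+2)A^2}$. Also $3rd\le dL/\varepsilon$. So Lemma 3 applies in both cases, with $C_1=4C_0+2$.

We may assume that $H\le L/8$. Applying the definition of DP $r$ times gives $P_E(z)\le e^{r\varepsilon}(P_{E'}(z)+r\delta)$. Since $2H+r\varepsilon\le L/2$, each output given by the lemma has

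$$P_D(z)\ge e^{-2H-r\varepsilon}-r\delta\ge\tfrac12e^{-2H-r\varepsilon}.$$

There are at least $e^{2\varepsilon r}/2$ such outputs. Hence $2H\ge\varepsilon r-\ln4\ge L/8-\ln4$, which gives $H\ge L/16-1$. ∎
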